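# Afriat's Theorem for Quasiconvex Functions on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask when finitely many nonzero tangent vectors of a Hadamard manifold of dimension at least two are outer normals to the sublevel sets of a continuous quasiconvex function. In Euclidean space the answer, due to Afriat, is the generalized axiom of revealed preference. We prove that this answer is valid exactly on surfaces and in constant curvature. On every other Hadamard manifold, no system of conditions of Afriat's type, each involving a bounded number of observations, can replace the axiom, and the Carathéodory number is infinite. We also prove that, on every Hadamard manifold, the quasiconvex function can be replaced by a convex one if it takes different values at different observed points. On surfaces and in constant curvature we determine exactly when ties prevent this replacement. Applications are given to demand theory and to inexact proximal methods.

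**Keywords:** Quasiconvex Function, Hadamard Manifolds, Revealed Preference, Carathéodory Number, Proximal Point Method.

## 1 Introduction

A large part of convex and quasiconvex analysis has been carried from linear spaces to Riemannian manifolds, see for example Udriste [19]. In this framework Baygorrea, Papa Quiroz and Maculan [2] studied inexact proximal methods for a quasiconvex function $f$ on a Hadamard manifold $M$, and interpreted $-f$ as the utility of an agent with geodesically convex preferences. Their estimates use quasiconvexity through one implication [2, Lemma 4.2]. For a subgradient $g$ of $f$ at $x$ in the upper Dini sense, it reads

$$\langle g,\exp_x^{-1}y\rangle>0\ \Longrightarrow\ f(y)>f(x).\tag{1.1}$$

We are concerned with the converse question. Given finitely many pairs $(x_i,g_i)$, implication (1.1) forces some comparisons between the values $f(x_i)$. If these comparisons do not contradict each other, do the pairs come from a quasiconvex function? If they do, do they also come from a convex one?

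In $\mathbb R^n$ both answers are affirmative, by the theorem of Afriat [1], see also [10, 20]. There $-g_i$ is a price vector, and the absence of contradictions is the generalized axiom of revealed preference (GARP). Nonlinear budget sets were considered by Matzkin [14], Forges and Minelli [9], and Quah and Tang [16]. Infinite data sets were treated by Reny [17] and by De Pascale and Pegon [6], who proved a quasiconvex Rockafellar theorem in Banach spaces. All these works use linear convexity.

On manifolds, Afriat's proof meets a known obstacle. Kristály et al. [11] showed that the functions $\langle g,\exp_x^{-1}(\cdot)\rangle$ are all affine only in flat space. Criscitiello and Boumal [5] showed that, in hyperbolic space, the pairwise subgradient inequalities do not suffice to interpolate prescribed values and subgradients by a convex function. This does not decide our question, in which the values and the lengths of the vectors are free.

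The question also involves convex hulls. Cartan [4] proved that, in dimension at least three, every tangent plane is tangent to a totally geodesic surface only if the curvature is constant. Lytchak and Petrunin [13] proved that, for a generic metric in these dimensions, the convex hull of three points not on a geodesic is not closed. On the other hand, Helly's theorem holds on every Hadamard manifold with its Euclidean constant, see Ledyaev et al. [12]. One might therefore hope to repair GARP by examining a bounded number of observations at a time.

We obtain three results.

- GARP characterizes the finite data sets of continuous quasiconvex functions if and only if $M$ is a surface or has constant curvature (Theorem 4.3). The positive half is a short adaptation of Afriat's proof. Our main result is the negative half (Theorem 4.2). On *every* other Hadamard manifold, and for every $k$, there are points, values and vectors such that any $k$ of these triples come from a smooth strongly convex function, while no quasiconvex function satisfies (1.1) at all the points. In particular, Carathéodory's theorem fails there with every constant. The proof finds the heat equation in an anisotropic blow-up of the geodesic equation.

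- On every Hadamard manifold, a finite data set which comes from a continuous quasiconvex function with different values at different observed points also comes from a convex function (Theorem 5.1).

- With ties this can fail. On surfaces and in constant curvature we give a necessary and sufficient condition for the existence of a convex function (Theorem 5.2). It follows that GARP always yields a convex function only in flat space.

Section 2 collects the geometric facts we need, and Section 3 states the problem. Sections 4 and 5 treat quasiconvex and convex functions, respectively. Section 6 contains the applications and Section 7 some open questions.

## 2 Some Basic Facts on Hadamard Manifolds

Throughout, $M$ is a smooth Hadamard manifold of dimension $n\ge2$. Convexity and quasiconvexity are understood along geodesics, and $[x,y]$ is the geodesic segment from $x$ to $y$. The sign of the curvature tensor is such that $\langle R(X,Y)Y,X\rangle$ is the sectional curvature for orthonormal $X,Y$. The following facts are standard, see [3, 18, 19].

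For all $x,y,y'\in M$,

$$d(y,y')\ge\|\exp_x^{-1}y-\exp_x^{-1}y'\|.\tag{2.1}$$

The distance is convex on $M\times M$. The function $d^2(\cdot,o)$ is smooth, its gradient at $x$ is $-2\exp_x^{-1}o$, and its Hessian is at least twice the metric. If $C$ is closed and convex, then $d(\cdot,C)$ is convex and the projection onto $C$ is nonexpansive. If, moreover, $C$ is a domain with smooth boundary, then $d(\cdot,C)$ is smooth outside $C$.

A convex function $f:M\to\mathbb R$ is locally Lipschitz, and its directional derivative $f'(x,\cdot)$ is the support function of the nonempty compact convex set $\partial f(x)$. We write $\partial^F$ for the Fréchet subdifferential, which coincides with $\partial$ on convex functions.

**Lemma 2.1** *A Lipschitz convex function $\varphi$ on a compact convex set $B$ extends to a Lipschitz convex function on $M$.*

**Proof.** If $\Lambda$ is a Lipschitz constant, take $x\mapsto\min_{y\in B}\{\varphi(y)+\Lambda d(x,y)\}$. This function is convex because $d$ is jointly convex. ∎

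For $0\ne g\in T_xM$ define the half-space

$$H(x,g)=\{y\in M:\langle g,\exp_x^{-1}y\rangle\le0\}.$$

Let $c(s)=\exp_x(sg/\|g\|)$, and let $\pi_{x,g}(y)$ be the parameter of the point of $c$ nearest to $y$.

**Lemma 2.2** *The function $\pi=\pi_{x,g}$ is smooth and Lipschitz, it has the same sign as $\langle g,\exp_x^{-1}(\cdot)\rangle$, and $\operatorname{grad}\pi(x)=g/\|g\|$. If $n=2$ or $M$ has constant curvature, then all half-spaces are convex and $\pi$ is quasiconvex.*

**Proof.** The function $s\mapsto d^2(y,c(s))$ has second derivative at least $2$ and first derivative $-2\langle c'(s),\exp_{c(s)}^{-1}y\rangle$. Hence $\pi$ is smooth, it has the stated sign, and $\{\pi\le s\}=H(c(s),c'(s))$. It is $1$-Lipschitz and $\pi(c(s))=s$, which gives its gradient at $x$.

If $n=2$ or the curvature is constant, the boundary of a half-space is a complete totally geodesic hypersurface. A geodesic which meets it twice is contained in it, so half-spaces are convex. (In constant curvature this fact is used, for example, in [8].) ∎

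## 3 Definition of the Problem and the Axiom

A *data set* is a finite family $\mathcal D=\{(x_i,g_i)\}$ with $0\neq g_i\in T_{x_i}M$. We put

$$H_i=H(x_i,g_i),\qquad c_{ij}=\langle g_i,\exp_{x_i}^{-1}x_j\rangle .$$

**Definition 3.1** *A function $f$ rationalizes $\mathcal D$ if*

$$f(y)>f(x_i)\quad\text{for all } i\text{ and all }y\notin H_i.\tag{3.1}$$

This is (1.1) at every observation. Equivalently, each $g_i$ is an outer normal to $\{f\le f(x_i)\}$ at $x_i$. If $f$ is continuous, (3.1) also gives $f\ge f(x_i)$ on the boundary of $H_i$.

For a square matrix $(m_{ij})$ with zero diagonal, we say that $i\to j$ is an *arc* if $m_{ij}\ge0$, and a *strict arc* if $m_{ij}>0$. The matrix satisfies *GARP* if no directed cycle contains a strict arc. For a data set these terms refer to $(c_{ij})$. If a continuous $f$ rationalizes $\mathcal D$, the values $f(x_i)$ do not decrease along arcs and they increase along strict arcs. Hence GARP is necessary.

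**Definition 3.2** *A data set is $k$-consistent if there are numbers $f_i$ such that every subfamily of at most $k$ observations is rationalized by a continuous quasiconvex function taking the values $f_i$ at the points of that subfamily.*

Consider any test which asks for values $f_i$ satisfying necessary conditions that each involve at most $k$ observations. Every $k$-consistent data set passes such a test. In particular, $2$-consistency implies GARP.

The next lemma is Afriat's construction, with nonlinear pieces as in [9].

**Lemma 3.1** *Let $\varphi_i:M\to\mathbb R$ be Lipschitz functions such that $\varphi_i(x_i)=0$, $\varphi_i>0$ outside $H_i$, and $\partial^F\varphi_i(x_i)$ contains a positive multiple of $g_i$. If the matrix $m_{ij}=\varphi_i(x_j)$ satisfies GARP, then there are $f_i\in\mathbb R$ and $\alpha_i>0$ such that*

$$f=\max_i\,(f_i+\alpha_i\varphi_i)$$

*rationalizes $\mathcal D$ and each $\partial^Ff(x_i)$ contains a positive multiple of $g_i$.*

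**Proof.** List the strongly connected components of the graph so that no arc goes to an earlier component. Inside a component all entries are nonpositive, by GARP.

We treat the components in order. Give the indices $i$ of the current component a common value $f_i$, so large that $f_i\ge f_j+\alpha_jm_{ji}$ for all earlier $j$. Since $m_{ij}<0$ for these $j$, we can then choose $\alpha_i>0$ so large that $f_j\ge f_i+\alpha_im_{ij}$.

At the end, $f_j\ge f_i+\alpha_im_{ij}$ for all $i,j$, so $f(x_j)=f_j$. Thus $f\ge f(x_i)+\alpha_i\varphi_i$ with equality at $x_i$, and both claims follow. ∎

If $\varphi_i$ is convex, its positivity outside $H_i$ follows from the other hypotheses and the subgradient inequality.

## 4 Quasiconvex Rationalization

### 4.1 Surfaces and Constant Curvature

**Theorem 4.1** *Suppose that $n=2$ or that $M$ has constant curvature. If $\mathcal D$ satisfies GARP, it is rationalized by a Lipschitz quasiconvex function $f$ such that each $\partial^Ff(x_i)$ contains a positive multiple of $g_i$.*

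**Proof.** Apply Lemma 3.1 with $\varphi_i=\pi_{x_i,g_i}$. By Lemma 2.2, the entries $\varphi_i(x_j)$ and $c_{ij}$ have the same sign, and $f$ is a maximum of quasiconvex functions. ∎

### 4.2 The Remaining Manifolds

In this subsection $n\ge3$ and the curvature of $M$ is not constant. By Schur's theorem there is a point $p$ at which not all planes have the same sectional curvature.

There are orthonormal $e_1,e_2\in T_pM$ such that $R(e_1,e_2)e_2$ is not in their span $\Pi$. Indeed, otherwise every operator $R(\cdot,e)e$ would be scalar on $e^\perp$. Then planes sharing a line would have the same curvature, and hence so would all planes.

Let $V=\Pi^\perp$, and denote the $V$-component of a vector by a superscript. Choose a linear form $z$ on $V$ such that the form

$$\omega(\xi)=-z\big((R(e_1,e_2)\xi)^V\big),\qquad \xi\in\Pi,$$

is nonzero. Rotating $(e_1,e_2)$ inside $\Pi$ does not change $R(e_1,e_2)$. After such a rotation and a rescaling of $z$, we have $\omega(e_1)=0$ and $\omega(e_2)=1$.

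Write $X=(u,v)\in\Pi\times V$, with $u=ae_1+be_2$ and $z=z(v)$. For $\varepsilon>0$ consider the global chart

$$\iota_\varepsilon(u,v)=\exp_p(\varepsilon u+\varepsilon^3v).$$

A *model geodesic* is a solution of

$$\ddot u=0,\qquad \ddot v=-\tfrac23\,(a\dot b-b\dot a)\,(R(e_1,e_2)\dot u)^V.\tag{4.1}$$

Integrating twice, we see that any two points are joined by a unique model geodesic on $[0,1]$, and that it depends continuously on them. This defines *model midpoints*. The *model Hessian* of a function is the quadratic form in $\dot X$ given by its second derivative along (4.1).

**Lemma 4.1** *In the chart $\iota_\varepsilon$ the following hold as $\varepsilon\to0$.*

(i) *The geodesic of $M$ joining two points converges uniformly to the model geodesic joining them, uniformly for endpoints in a bounded set.*

(ii) *A smooth function whose model Hessian is positive definite on a compact set has positive definite Riemannian Hessian on that set, for all small $\varepsilon$.*

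**Proof.** In normal coordinates at $p$, the geodesic equation has the classical expansion

$$\ddot x=-\tfrac23R(x,\dot x)\dot x+O(|x|^2|\dot x|^2).\tag{4.2}$$

For $x=\varepsilon u+\varepsilon^3v$ with $X$ bounded, the right side is $-\frac23\varepsilon^3R(u,\dot u)\dot u+O(\varepsilon^4|\dot X|^2)$. Also $R(u,\dot u)=(a\dot b-b\dot a)R(e_1,e_2)$. Hence the Christoffel symbols of the chart converge to those of (4.1), uniformly on compact sets. This proves (ii).

Balls are convex, so a geodesic as in (i) satisfies $|x|,|\dot x|=O(\varepsilon)$. By (4.2), $\ddot u=O(\varepsilon^2)$ and $\ddot v=O(1)$. Thus $X$ and $\dot X$ are bounded, and $u$ converges in $C^1$ to the affine interpolation of its endpoints. Then $\ddot v$ converges uniformly to its model value, and (i) follows by integration. ∎

Now define

$$t=a+\tfrac12b^2,\qquad w=z-\tfrac12a^2-\tfrac13ab^2-\tfrac1{12}b^4.\tag{4.3}$$

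**Lemma 4.2** *Along model geodesics,*

$$\ddot b=0,\qquad\ddot t=\dot b^2,\qquad\ddot w=-\dot t^{\,2}.\tag{4.4}$$

*If two points have $(b,t,w)=(b_0\pm s,\ t_0+s^2/2,\ w_\pm)$, their model midpoint has*

$$(b,t,w)=\Big(b_0,\ t_0,\ \frac{w_++w_-}2+\frac{s^4}{12}\Big).\tag{4.5}$$

**Proof.** By (4.1), $\ddot a=\ddot b=0$ and $\ddot z=\frac23(a\dot b-b\dot a)\dot b$. Therefore $\ddot t=\dot b^2$ and

$$\ddot w=\tfrac23a\dot b^2-\tfrac23b\dot a\dot b-\dot a^2-\tfrac23a\dot b^2-\tfrac43b\dot a\dot b-b^2\dot b^2=-(\dot a+b\dot b)^2.$$

For (4.5), parametrize the geodesic by $\tau\in[-s,s]$. Then $b=b_0+\tau$, $t=t_0+\tau^2/2$ and $\ddot w=-\tau^2$, so $w+\tau^4/12$ is affine. ∎

By (4.5), iterated midpoints in the variables $(b,t)$ reproduce the finite difference scheme for the heat equation, with a small error in $w$. The next lemma exploits the fact that a solution of the heat equation depends on every part of its initial data.

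**Lemma 4.3** *For every $k\ge1$ there exist a finite set $S\subset\{a+b>0\}$, pairwise disjoint subsets $S_1,\dots,S_{k+1}$ of $S$, a linear form $\ell$, a smooth function $\Xi$ on $\Pi\times V$, and smooth functions $\Theta_1,\dots,\Theta_{k+1}$ on $\{t<1\}$, such that:*

(i) *$\Xi$ and all $\Theta_j$ have positive definite model Hessians;*

(ii) *$\Xi<0$ on $S\cup\{0\}$, and $\{\Xi\le\beta\}$ is a compact subset of $\{t<1\}$ for some $\beta>0$;*

(iii) *$\Theta_j(0)=0$, $d\Theta_j(0)=\ell$, and $\Theta_j<0$ on $S\setminus S_j$;*

(iv) *$\ell(Y)>0$ for some point $Y$ obtained from $S$ by taking finitely many model midpoints.*

**Proof.** *Step 1: solutions of the heat equation.* Take disjoint open intervals $J_1,\dots,J_{k+1}\subset(0,1)$. Let $\psi_j$ be a smooth, odd, $2$-periodic function whose restriction to $[0,1]$ is nonnegative, nonzero and supported in $J_j$. Let $U_j(b,t)$, for $t\le1$, be the periodic solution of

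$$\partial_tU_j+\partial_b^2U_j=0,\qquad U_j(\cdot,1)=\psi_j.$$

This is the heat equation in the time $1-t$. The solution is smooth, its derivatives of each order are bounded, and by symmetry it vanishes for $b=0$ and $b=1$.

By the strong maximum principle and the boundary point lemma [15, Chapter 3], $U_j>0$ on $(0,1)\times(-\infty,1)$ and $\partial_bU_j(0,0)>0$. Rescale $\psi_j$ so that $\partial_bU_j(0,0)=2$. Then fix a rational $T\in(\frac12,1)$ so close to $1$ that

$$U_j(b,T)<\tfrac12\quad\text{for all }j\text{ and all }b\in[0,1]\setminus J_j.\tag{4.6}$$

Put $\Phi_j=U_j-t+b(b-1)$, so that $\partial_t\Phi_j+\partial_b^2\Phi_j=1$. By (4.4), along model geodesics in $\{t<1\}$,

$$\frac{d^2}{d\tau^2}(\delta\Phi_j-w)=\delta\,\dot b^2+2\delta\,(\partial_b\partial_t\Phi_j)\,\dot b\,\dot t+(1+\delta\,\partial_t^2\Phi_j)\,\dot t^{\,2}.$$

The derivatives appearing here are bounded, so we can fix $\delta>0$ such that this form is nonnegative on $\{t<1\}$ for every $j$. At the origin, $\delta\Phi_j-w$ vanishes and its differential is

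$$\ell=\delta(b-a)-z,$$

which does not depend on $j$.

*Step 2: the midpoints.* Choose an integer $N\ge2$ such that $s=1/N<\delta$ and $L=2TN^2$ is an integer. Consider the nodes $(i,l)$ with $0\le i\le N$ and $0\le l\le L$. Call a node a *boundary node* if $l=L$, or if $i\in\{0,N\}$ and $l\ge1$. For each boundary node choose a point $X_{i,l}$ with

$$(b,t,w)=(is,\ ls^2/2,\ 0).$$

Let $S$ be the set of these points, and let $S_j$ consist of those with $l=L$ and $b\in J_j$.

On $S$ we have $0<t\le T$ and $0\le b\le1$, so $a+b=t+b-b^2/2>0$. Moreover,

$$\delta\Phi_j-w<0\quad\text{on }S\setminus S_j.\tag{4.7}$$

Indeed, $\Phi_j=-t$ when $b\in\{0,1\}$. At the other points of $S\setminus S_j$, (4.6) gives $\Phi_j<\frac12-T$.

For $l=L-1,\dots,0$ and $0<i<N$, let $X_{i,l}$ be the model midpoint of $X_{i-1,l+1}$ and $X_{i+1,l+1}$. By (4.5) and induction, this point has

$$b=is,\qquad t=ls^2/2,\qquad 0\le w\le(L-l)s^4/12.$$

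Let $Y=X_{1,0}$. At $Y$ we have $b=s$, $a=-s^2/2$ and $w\le s^2/6$, and (4.3) gives $z=w+s^4/24$. Therefore

$$\ell(Y)\ge\delta s-\frac{s^2}6-\frac{s^4}{24}>0,$$

which is (iv).

*Step 3: strict convexity.* Along (4.1) we have $|\ddot v|\le A_0|u||\dot u|^2$ for a constant $A_0$. Let

$$E=\sqrt{1+|v|^2}-1+A(|u|^2+|u|^4).$$

Then

$$\ddot E\ge(1+|v|^2)^{-3/2}|\dot v|^2+\big(A(2+4|u|^2)-A_0|u|\big)|\dot u|^2.$$

Fix $A$ so large that this form is positive definite everywhere. Note that $E\ge0$, $E(0)=0$ and $dE(0)=0$. Fix $T'\in(T,1)$ and put

$$\Theta_j=\delta\Phi_j-w+\eta E,\qquad\Xi=t-T'+\eta E.$$

For $\eta>0$, (i) follows from Step 1 and $\ddot t\ge0$. For small $\eta$, (iii) follows from (4.7), and $\Xi<0$ on $S\cup\{0\}$. Finally, $\Xi$ is coercive because $t\ge-|u|$. Since $\Xi\ge t-T'$, (ii) holds with $\beta=(1-T')/2$. ∎

We can now prove the main result of the paper.

**Theorem 4.2** *Suppose that $n\ge3$ and that the curvature of $M$ is not constant. For every $k\ge1$ there are a data set $\mathcal D=\{(x_i,g_i)\}_{i=0}^m$, with distinct points and of arbitrarily small diameter, and numbers $f_0,\dots,f_m$, such that:*

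(i) *for every set $I$ of at most $k$ indices there is a $C^\infty$ strongly convex function $f:M\to\mathbb R$ with $f(x_i)=f_i$ and $\operatorname{grad}f(x_i)=g_i$ for all $i\in I$;*

(ii) *no quasiconvex function, continuous or not, rationalizes $\mathcal D$, and the same is true after any sufficiently small perturbation of the pairs $(x_i,g_i)$;*

(iii) *some point of the convex hull of $x_1,\dots,x_m$ does not belong to the closed convex hull of any $k$ of these points.*

**Proof.** Take the objects of Lemma 4.3 and identify $\Pi\times V$ with $M$ through $\iota_\varepsilon$. Let $x_0=p$, and let $x_1,\dots,x_m$ be the points of $S$. Let $y$ be obtained from $S$ by the same operations as $Y$, using the midpoints of $M$. Put

$$q=d^2\big(\cdot,\exp_p(e_1+e_2)\big),\qquad C=\{\Xi\le0\},\qquad C^+=\{\Xi\le\beta\}.$$

For all small $\varepsilon$ the following hold.

(a) The functions $\Xi$ and $\Theta_j$ have positive definite Hessians on $C^+$. This is Lemma 4.1(ii).

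(b) The set $C$ is convex in $M$. Indeed, model geodesics with endpoints in $C$ stay in $C$. By Lemma 4.1(i), the geodesics of $M$ with these endpoints stay in $C^+$, and by (a) they then stay in $C$. The boundary of $C$ is smooth, because $\Xi$ is convex on $C$ and takes negative values, so that $0$ is a regular value.

(c) $\ell(\iota_\varepsilon^{-1}y)>0$. Indeed, $\iota_\varepsilon^{-1}y\to Y$ by Lemma 4.1(i).

(d) $\langle\operatorname{grad}q(x_i),\exp_{x_i}^{-1}p\rangle>0$ for $i\ge1$. Indeed, $\operatorname{grad}q(p)=-2(e_1+e_2)$, so this product equals $2\varepsilon(a_i+b_i)+O(\varepsilon^2)$, where $a_i,b_i$ are the coordinates of $x_i$.

Fix such an $\varepsilon$. Define

$$f_i=q(x_i),\quad g_i=\operatorname{grad}q(x_i)\quad(i\ge1),\qquad f_0=q(p)+2,\quad g_0=\lambda\operatorname{grad}\Theta_j(p).$$

Here $\lambda>0$ is chosen so large that $f_0+\lambda\Theta_j<q-1$ on $S\setminus S_j$ for every $j$. The vector $g_0$ does not depend on $j$. Geodesics starting at $p$ are linearly parametrized rays in the chart, so (c) gives

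$$\langle g_0,\exp_p^{-1}y\rangle=\lambda\,\ell(\iota_\varepsilon^{-1}y)>0.\tag{4.8}$$

By (d) and (4.8), all the $g_i$ are nonzero.

*Proof of (i).* The points indexed by $I$ miss one of the $k+1$ disjoint sets $S_j$. Fix this $j$.

Choose $r>0$ with $\{d(\cdot,C)\le2r\}\subset C^+$. Let $\chi$ be a smooth convex nondecreasing function which vanishes on $(-\infty,r/2]$ and is positive afterwards. For $\Lambda>0$ the function

$$Q=q+\Lambda\,\chi(d(\cdot,C))$$

is smooth and strongly convex, and it equals $q$ on $C$. Take $\Lambda$ so large that $Q>f_0+\lambda\Theta_j+1$ on $\{r\le d(\cdot,C)\le2r\}$.

Let $\theta$ be a smooth convex function on $\mathbb R$ with $\theta(\tau)=|\tau|$ for $|\tau|\ge1$, and put

$$\mathcal M(\xi,\zeta)=\tfrac12\big(\xi+\zeta+\theta(\xi-\zeta)\big).$$

This function is convex, its partial derivatives are nonnegative with sum $1$, and it equals $\max\{\xi,\zeta\}$ when $|\xi-\zeta|\ge1$. Define

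$$f=\mathcal M(Q,\ f_0+\lambda\Theta_j)\ \text{ on }\{d(\cdot,C)<2r\},\qquad f=Q\ \text{ elsewhere}.$$

Then $f$ is smooth and has positive definite Hessian. It equals $Q$ outside a compact set, so it is strongly convex. It coincides with $f_0+\lambda\Theta_j$ near $p$, and with $q$ near each point of $S\setminus S_j$. This proves (i).

*Proof of (ii).* Suppose that a quasiconvex $f$ rationalizes $\mathcal D$. By (d), $f(x_i)<f(x_0)$ for all $i\ge1$. Since $y$ is an iterated midpoint of these points, $f(y)<f(x_0)$. But (4.8) gives $f(y)>f(x_0)$, a contradiction.

The point $y$ depends continuously on $x_1,\dots,x_m$. Hence the finitely many strict inequalities $c_{i0}>0$ and $\langle g_0,\exp_{x_0}^{-1}y\rangle>0$ persist under small perturbations, and so does the contradiction.

*Proof of (iii).* The point $y$ is in the convex hull of $S$. Any $k$ points of $S$ lie in some $S\setminus S_j$. Let $f$ be the function constructed in (i) for this $j$. By (d) and the convexity of $q$, we have $f=q<f_0$ on $S\setminus S_j$. By (4.8), $f(y)>f_0$. Thus the closed convex set $\{f\le f_0\}$ contains the $k$ points but not $y$. ∎

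**Remark 4.1** *For $k\ge2$, the data of Theorem 4.2 satisfy the strict Afriat inequalities $f_j>f_i+c_{ij}$ for $i\ne j$, so their graph has no cycles other than loops. The proof of (ii) applies to any complete and transitive preference relation with convex lower sets. Thus the theorem of [6] also fails on these manifolds, already for finite data.*

### 4.3 The Characterization

**Theorem 4.3** *For a Hadamard manifold of dimension $n\ge2$ the following are equivalent.*

a. *$n=2$ or the curvature is constant.*

b. *Every data set satisfying GARP has a continuous quasiconvex rationalization.*

c. *For some $k$, every $k$-consistent data set has a continuous quasiconvex rationalization.*

d. *For some $k$, every point of the convex hull of a finite set belongs to the closed convex hull of at most $k$ points of that set.*

**Proof.** Theorem 4.1 gives a ⇒ b, and b ⇒ c holds with $k=2$. If a fails, the data of Theorem 4.2 are $k$-consistent by the gradient inequality. Hence c and d both fail.

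It remains to prove a ⇒ d. Let $x$ be in the convex hull of a finite set $S$. Then $0$ is in the convex hull of $\exp_x^{-1}S$. Otherwise $S$ would lie in a set $\{\pi_{x,g}<0\}$, which is convex by Lemma 2.2 and does not contain $x$.

By Carathéodory's theorem in $T_xM$, some convex combination $\sum\theta_i\exp_x^{-1}x_i$ with at most $n+1$ terms is zero. Thus $x$ is the unique minimizer of $\sum\theta_id^2(\cdot,x_i)$. Projection onto the closed convex hull of these $x_i$ does not increase this function, so $x$ belongs to that hull. ∎

## 5 Convex Rationalization

The second part of Afriat's theorem says that finite data cannot distinguish quasiconvex functions from convex ones. Without ties, this part holds on every Hadamard manifold.

### 5.1 Data without Ties

The next proof uses the logarithm of the distance to the boundary, corrected by a strictly convex function. This device is borrowed from complex analysis, see Elencwajg [7].

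**Lemma 5.1** *Let $C$ be a closed convex set with $x\in C\subset H(x,g)$, and let $S$ be a finite subset of the interior of $C$. There is a Lipschitz convex function $\varphi$ on $M$ such that $\varphi(x)=0$, $\varphi<0$ on $S$, and $\partial\varphi(x)$ contains a positive multiple of $g$.*

**Proof.** Assume $\|g\|=1$. Intersecting with a large ball, we may assume that $C$ is compact. Choose $\kappa>0$ such that the sectional curvature is at least $-\kappa$ on $\{d(\cdot,C)\le1\}$. For $0<r\le1$ put

$$\Omega=\{d(\cdot,C)<r\},\qquad\rho=d(\cdot,M\setminus\Omega),\qquad\varphi=\log r-\log\rho+\kappa\,d^2(\cdot,x).$$

We claim that $\varphi$ is convex on the convex set $\Omega$. Let $\gamma$ be a unit speed geodesic with $\gamma(0)=y\in\Omega$. Let $y'$ be a point of $M\setminus\Omega$ nearest to $y$, and let $\nu$ be the final unit tangent of $[y,y']$.

Any subgradient $\xi$ of $d(\cdot,C)$ at $y'$ satisfies $\langle\xi,\exp_{y'}^{-1}(\cdot)\rangle<0$ on $\Omega$. The set $\Omega$ contains the open ball of center $y$ and radius $\rho(y)$, whose outer normal at $y'$ is $\nu$. Hence $\xi$ is a positive multiple of $\nu$, and $\exp_{y'}(\nu^\perp)$ does not meet $\Omega$.

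Let $W$ be the parallel field along $[y,y']$ whose initial value is the component of $\gamma'(0)$ normal to this segment. Put

$$D(\tau)=d\big(\gamma(\tau),\ \exp_{y'}(\tau W(y'))\big).$$

Near $\tau=0$ this function is smooth, and $D\ge\rho\circ\gamma$ with equality at $0$. Both endpoints move along geodesics, so the second variation formula and the index lemma give

$$D''(0)\le I(W,W)\le\kappa D(0),$$

where $I$ is the index form. Thus $(-\log D)''(0)\ge-\kappa$.

Consequently, at every point, $\varphi\circ\gamma$ is touched from below by a smooth function with second derivative at least $\kappa>0$. The difference between $\varphi\circ\gamma$ and an affine function therefore has no interior local maximum. This proves the claim.

Let $x'=\exp_x(rg)$. By (2.1) and $C\subset H(x,g)$, we have $d(x',C)\ge r$. Hence $\rho\le d(\cdot,x')$, and $\rho(x)=r$. It follows that $\varphi(x)=0$ and that $\varphi\ge\log r-\log d(\cdot,x')$, with equality at $x$. The right side has gradient $g/r$ at $x$, so $g/r\in\partial\varphi(x)$.

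On $S$ we have $\rho\ge d(\cdot,M\setminus C)>0$, and this bound does not depend on $r$. Thus $\varphi<0$ on $S$ for small $r$. Finally, restrict $\varphi$ to $\{d(\cdot,C)\le r/2\}$ and apply Lemma 2.1. ∎

**Theorem 5.1** *Let $M$ be any Hadamard manifold. Suppose that a continuous quasiconvex function $f:M\to\mathbb R$ rationalizes $\mathcal D$, and that $f(x_i)\ne f(x_j)$ whenever $x_i\ne x_j$. Then $\mathcal D$ is rationalized by a Lipschitz convex function whose subdifferential at each $x_i$ contains a positive multiple of $g_i$.*

**Proof.** Let $\varphi_i$ be given by Lemma 5.1 for the pair $(x_i,g_i)$ and the sets

$$C=\{f\le f(x_i)\},\qquad S=\{x_j:f(x_j)<f(x_i)\}.$$

Then $\varphi_i(x_j)\ge0$ implies $f(x_j)\ge f(x_i)$. Along a cycle of the matrix $(\varphi_i(x_j))$ the values of $f$ are therefore equal. Hence the points coincide and the entries vanish. Lemma 3.1 completes the proof. ∎

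### 5.2 Data with Ties

A tie can force a function to be constant on a segment. The next lemma describes what this means for a convex function. It is a version for functions of the study of tangent cones along geodesics by Lytchak and Petrunin [13].

**Lemma 5.2** *Let $f:M\to\mathbb R$ be convex and constant on a unit speed geodesic segment $\gamma$, with a value larger than $\inf f$. At each interior point of $\gamma$ there is a nonzero vector $\xi\perp\gamma'$ such that $R(\xi,\gamma')\gamma'=0$.*

**Proof.** Identify the tangent spaces along $\gamma$ by parallel transport. Jacobi fields satisfy $J''=\mathcal R_sJ$, where $\mathcal R_s=-R(\cdot,\gamma'(s))\gamma'(s)$ is symmetric and positive semidefinite.

Put $h_s=f'(\gamma(s),\cdot)$. These functions are uniformly Lipschitz. If $\gamma_\varepsilon$ is a variation by geodesics with Jacobi field $J$, then

$$h_s(J(s))=\lim_{\varepsilon\downarrow0}\frac{f(\gamma_\varepsilon(s))-f(\gamma(s))}{\varepsilon}.$$

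Since $f\circ\gamma$ is constant, this is a convex function of $s$. In particular, $h_s(v)$ is continuous in $s$ at interior points.

Fix an interior $s_0$, and take $J(s_0)=0$, $J'(s_0)=\pm v$. On the corresponding side of $s_0$ we have $J(s)=|s-s_0|v+O(|s-s_0|^3)$. By convexity, $h_s(J(s))/|s-s_0|$ is at least its limit $h_{s_0}(v)$. Thus

$$h_s(v)\ge h_{s_0}(v)-O(|s-s_0|^2),$$

uniformly in $s$ and $s_0$. Exchanging $s$ and $s_0$, we see that $h_s(v)$ has derivative zero. Hence $h_s=h$ does not depend on $s$ in the interior of the segment.

Now take $J(s_0)=v$, $J'(s_0)=0$, and write $\mathcal R=\mathcal R_{s_0}$. The midpoint inequality for $h\circ J$ on $[s_0-\tau,s_0+\tau]$ gives

$$h\big(v+\tfrac{\tau^2}2\mathcal Rv\big)\ge h(v)-O(\tau^3).$$

This holds for every $v$. Therefore the locally Lipschitz function $\tau\mapsto h(e^{\tau\mathcal R}v)$ has nonnegative right derivative everywhere, and $h(e^{-\mathcal R}v)\le h(v)$.

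Since $h$ is the support function of $\Sigma=\partial f(\gamma(s_0))$, we obtain $e^{-\mathcal R}\Sigma\subset\Sigma$. The element $\xi$ of least norm in $\Sigma$ then satisfies $\|e^{-\mathcal R}\xi\|\ge\|\xi\|$, which forces $\mathcal R\xi=0$. It is nonzero because $\gamma(s_0)$ is not a minimizer. It is orthogonal to $\gamma'$ because $h(\pm\gamma')=0$. ∎

On surfaces there is a converse, which needs the curvature to vanish only on the segment itself.

**Lemma 5.3** *Let $n=2$. Let $\sigma\ni x$ be a compact segment of the geodesic bounding $H(x,g)$, and suppose that the Gaussian curvature $K$ vanishes on $\sigma$. Let $S$ be a finite subset of the interior of $H(x,g)$. There is a Lipschitz convex function $\varphi$ on $M$ such that $\varphi=0$ on $\sigma$, $\varphi<0$ on $S$, and $\partial\varphi(x)$ contains a positive multiple of $g$.*

**Proof.** Use Fermi coordinates $(r,\pi)$ along the geodesic through $x$ with direction $g$, where $\pi=\pi_{x,g}$. The metric is $dr^2+G^2d\pi^2$, with

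$$G_{rr}=-KG,\qquad G(0,\pi)=1,\qquad G_r(0,\pi)=0.$$

Hence $G\ge1$ and $rG_r\ge0$. We have $\sigma=[r_0,r_1]\times\{0\}$ with $r_0\le0\le r_1$, and $G_r=0$ on $\sigma$. Let $\varrho$ be the distance from $r$ to $[r_0,r_1]$, and put

$$\Delta=\sqrt{\pi^2+\varrho^2},\qquad\psi=\pi+\varepsilon(\pi^2r^2+\varrho^4).$$

Fix a closed ball $B$ containing $\sigma\cup S$ in its interior. On $B$, with constants independent of $\varepsilon\le1$,

$$\psi_\pi=1+O(\varepsilon),\quad\psi_r=O(\varepsilon\Delta^2),\quad\psi_{r\pi}=O(\varepsilon\Delta),\quad\psi_{rr}\ge2\varepsilon\Delta^2,\quad G_r=O(\Delta).$$

Also $r\psi_r\ge0$, so $G_r\psi_r\ge0$.

The Hessian $\mathcal H$ of $\psi$ has components $\mathcal H_{rr}=\psi_{rr}$, $\mathcal H_{r\pi}=\psi_{r\pi}-(G_r/G)\psi_\pi$ and $\mathcal H_{\pi\pi}=O(1)$. The field $Z=\partial_r-(\psi_r/\psi_\pi)\partial_\pi$ satisfies $d\psi(Z)=0$, and for small $\varepsilon$,

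$$\mathcal H(Z,Z)=\psi_{rr}+2\frac{G_r}G\psi_r+O(\varepsilon^2\Delta^2)\ge\varepsilon\Delta^2,\qquad\mathcal H(Z,\partial_\pi)=O(\Delta).$$

Fix such an $\varepsilon$, small enough also to have $\psi<0$ on $S$. Computing in the basis $Z,\partial_\pi$, we see that $\mathcal H+A\,d\psi\otimes d\psi$ is positive semidefinite on $B$ for large $A$.

Thus $e^{A\psi}-1$ is convex on $B$. It vanishes on $\sigma$, it is negative on $S$, and its gradient at $x$ is $Ag/\|g\|$. Extend it by Lemma 2.1. ∎

We call an arc $i\to j$ of a data set a *curved tie* if it belongs to a cycle, $x_i\ne x_j$, and the curvature is not identically zero on $[x_i,x_j]$.

**Theorem 5.2** *Suppose that $n=2$ or that $M$ has constant curvature. A data set has a convex rationalization $f:M\to\mathbb R$ if and only if it satisfies GARP and the following condition:*

**(T)** *no directed path ending at the initial index of a curved tie contains a strict arc.*

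*In this case $f$ can be chosen Lipschitz, with a positive multiple of $g_i$ in each $\partial f(x_i)$.*

**Proof.** Let $f$ be a convex rationalization. It is continuous, so GARP holds. If $i\to j$ is a curved tie, then $f(x_i)=f(x_j)$ and $c_{ij}=0$. The segment $[x_i,x_j]$ lies in the boundary of $H_i$, so $f\ge f(x_i)$ on it. By convexity $f$ is constant there. By Lemma 5.2, $f(x_i)=\inf f$, and (T) follows.

Conversely, assume GARP and (T). Let $I_0$ be the set of indices from which a directed path, possibly of length zero, leads to the initial index of a curved tie. By (T), $c_{ij}\le0$ for $i,j\in I_0$.

For $i\in I_0$ put $\varphi_i=d(\cdot,H_i)$. This function is convex by Lemma 2.2, it has the subgradient $g_i/\|g_i\|$ at $x_i$ by (2.1), and it vanishes at $x_j$ for all $j\in I_0$.

For $i\notin I_0$, let $\sigma_i$ be the union of $\{x_i\}$ and of the segments $[x_i,x_j]$ for which $i\to j$ belongs to a cycle. By GARP, $\sigma_i$ lies in the boundary of $H_i$. We choose a Lipschitz convex function $\varphi_i$, with a positive multiple of $g_i$ as a subgradient at $x_i$, such that

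$$\varphi_i=0\ \text{ on }\sigma_i,\qquad\varphi_i(x_j)<0\ \text{ whenever }c_{ij}<0.\tag{5.1}$$

If $M$ is flat, take $\pi_{x_i,g_i}$, which is affine. If $\sigma_i=\{x_i\}$, use Lemma 5.1 with $C=H_i$. In the remaining case, since no curved tie starts at $i$, the manifold is a surface and $\sigma_i$ is a segment on which the curvature vanishes. Then Lemma 5.3 applies.

By (5.1), an arc $i\to j$ of the matrix $(\varphi_i(x_j))$ with $i\notin I_0$ is an arc of the data set, and so $j\notin I_0$. A cycle of this matrix therefore either lies in $I_0$, or lies outside $I_0$ and is a cycle of the data set. In both cases its entries vanish, and Lemma 3.1 applies. ∎

**Corollary 5.1** *Every data set satisfying GARP has a convex rationalization if and only if $M$ is flat.*

**Proof.** In flat space there are no curved ties, so Theorem 5.2 applies.

For the converse, by Theorem 4.3 we may assume that $M$ is a surface or has constant curvature. Suppose that the curvature is negative at $p$, and take orthonormal $e,\nu\in T_pM$. Put $x_0=\exp_p(-\varepsilon\nu)$, $x_1=\exp_p(\varepsilon e)$ and $x_2=\exp_p(-\varepsilon e)$. Let $g_i$ be the parallel transport of $\nu$ along $[p,x_i]$. For small $\varepsilon$,

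$$c_{12}=c_{21}=0,\qquad c_{01},c_{02}>0,\qquad c_{10},c_{20}<0.$$

These three observations satisfy GARP and violate (T). ∎

## 6 Application to Demand Theory and to the Proximal Method

In the model of [2, Section 6], an agent maximizes a geodesically quasiconcave utility $\mu$. Suppose that we observe the agent choosing boundary points $x_i$ of finitely many closed convex budget sets $B_i$. Assume that $B_i$ is a domain with smooth boundary and inner normal $g_i$ at $x_i$, so that $-g_i$ is the marginal price. We say that a continuous $\mu$ *explains* the choices if $\mu<\mu(x_i)$ in the interior of each $B_i$.

For quasiconcave $\mu$, this is equivalent to (3.1) for $f=-\mu$. Indeed, the interior of $B_i$ lies outside $H_i$. Conversely, if $y\notin H_i$, the segment $[x_i,y]$ enters the interior of $B_i$, so $\mu(y)\ge\mu(x_i)$ would contradict quasiconcavity.

Our results therefore have the following meaning.

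i. On surfaces and in constant curvature, GARP is a complete test for convex preferences with a continuous utility.

ii. On the nonflat manifolds among these, three observations can be compatible with such preferences and exclude every concave utility.

iii. On all other Hadamard manifolds, an agent can pass every test of bounded size in the sense of Definition 3.2, for a prescribed bound $k$, without having convex preferences. This includes the positive definite matrices of order at least two with the affine invariant metric.

We turn to the HMIP algorithm of [2], whose iteration is

$$\epsilon^k\in\lambda_k\partial f(x^k)-\exp_{x^k}^{-1}x^{k-1},\qquad d(\exp_{x^k}\epsilon^k,x^{k-1})\le\max\{\|\epsilon^k\|,d(x^k,x^{k-1})\}.\tag{6.1}$$

**Corollary 6.1** *Let $M$ be any Hadamard manifold, let $f:M\to\mathbb R$ be continuous and quasiconvex, and let $\partial$ be contained in the upper Dini subdifferential. Suppose that (6.1) holds with $\lambda_k>0$ and $x^k\neq x^{k-1}$ for $k=1,\dots,N$. Then the same iterates and the same errors satisfy (6.1) for some Lipschitz convex function, with its convex subdifferential, and some parameters $\tilde\lambda_k>0$.*

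**Proof.** Put $g_k=\epsilon^k+\exp_{x^k}^{-1}x^{k-1}$. By (2.1), the second condition in (6.1) implies $\langle\epsilon^k,\exp_{x^k}^{-1}x^{k-1}\rangle\ge0$. Hence $\langle g_k,\exp_{x^k}^{-1}x^{k-1}\rangle>0$.

By (1.1), $f$ rationalizes $\{(x^k,g_k)\}_{k=1}^N$ and the values $f(x^k)$ are strictly decreasing. Theorem 5.1 gives a Lipschitz convex $\tilde f$ and numbers $\tilde\lambda_k>0$ with $g_k\in\tilde\lambda_k\partial\tilde f(x^k)$. ∎

**Remark 6.1** *The proximal parameters change in Corollary 6.1, and the convex function depends on $N$. The corollary therefore does not transfer convergence rates from the convex to the quasiconvex case.*

## 7 Conclusion and Future Works

The two parts of Afriat's theorem behave differently on Hadamard manifolds. The sufficiency of GARP for quasiconvex rationalization holds exactly on surfaces and in constant curvature. Elsewhere it cannot be restored by conditions of bounded size. The passage from a continuous quasiconvex rationalization to a convex one holds on every Hadamard manifold in the absence of ties.

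Two questions are left open. The first is to describe the ties compatible with a convex rationalization when $n\ge3$ and the curvature is not constant, where Lemma 5.2 gives only a necessary condition. The second is to estimate, in terms of $k$, how far a $k$-consistent data set in a fixed ball can be from a rationalizable one.
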